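# SHARP REPLICATION THRESHOLDS FOR ENVELOPE MODELS WITH STRATUM-SPECIFIC COVARIANCES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The envelope model gains efficiency in multivariate regression by placing the coefficient matrix in a $u$-dimensional reducing subspace of one error covariance matrix. We determine how far this gain extends when the data come in many strata of fixed size $m$, each with its own envelope and its own covariance matrix, drawn from a compactly supported distribution. There are $r>u$ responses, and the coefficient matrix has full column rank $p$. For normal errors, the envelope assumption leaves the semiparametric information bound unchanged if $m\le u-p$, even when the data are in fact homoscedastic. With one more observation per stratum it can raise the bound by an arbitrarily large factor. For $p=1$ and $r\ge 3u-2$, it raises the bound under every nondegenerate distribution of the covariance matrices if and only if $m\ge 2u-1$. If the errors are normal but are assumed only to be symmetric, the smallest useful stratum size grows from $u-p+1$ to $\sum_{i\ge1}(u+1-ip)_+$, which is $u(u+1)/2$ when $p=1$.

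*Key words and phrases:* Completeness, heteroscedasticity, incidental parameters, Krylov subspaces, reducing subspaces, semiparametric efficiency.

## 1. Introduction

Consider a multivariate linear regression observed in $n$ strata of size $m$,
$$Y_{ij}=\alpha+\beta X_{ij}+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{1.1}$$
where $Y_{ij}\in\mathbb R^r$, $X_{ij}\in\mathbb R^p$, and the errors in stratum $i$ are independent $N(0,\Sigma_i)$. Cook, Li and Chiaromonte (2010), hereafter CLC, studied the case of a common $\Sigma_i=\Sigma$. They showed that $\beta$ can be estimated much more precisely when its span lies in a reducing subspace of $\Sigma$ of dimension $u<r$. The smallest such subspace is the *envelope*. In this article we ask what remains of that gain when every stratum has an envelope of its own.

### 1.1. Motivation

In Section 6.2 of their rejoinder, CLC asked how an envelope model should be built when the error covariance, and hence its reducing subspaces, varies with the predictors. The heteroscedastic models of Su and Cook (2013), Park, Su and Zhu (2017) and Zhang, Lee and Shao (2020) use one subspace that reduces all the covariance matrices. That subspace can be all of $\mathbb R^r$ even though each stratum has a two-dimensional envelope.

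We require only that each $\Sigma_i$ have an envelope of dimension at most $u$. A stratum may be a batch, a matched set, or a group of replicates at one design point. Each $\Sigma_i$ then constrains $\beta$, but it is seen through only $m$ observations. One might expect a little information from every stratum, accumulating as $n$ grows. In fact the added information is exactly zero below a threshold. For $p=1$, which includes the comparison of two means, there are three thresholds.

| Requirement | Smallest stratum size |
|---|---|
| A gain for some distribution of the $\Sigma_i$ | $u$ |
| A gain for every nondegenerate distribution, when $r\ge3u-2$ | $2u-1$ |
| A gain for some distribution, when normal errors are assumed only to be symmetric | $u(u+1)/2$ |

None of these grows with $r$, so the stratum covariance matrices need not have nonsingular estimates. The second threshold is the most delicate. Below it, uniformly oriented envelopes contribute nothing, although they do contribute once the threshold is reached.

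### 1.2. Outline

Section 2 contains the algebraic results. The information bound is set up in Section 3, the thresholds are stated in Section 4, and the size of the gain is discussed in Section 5. Section 6 covers related work, and Section 7 concludes. Proofs are in the Supplement that follows.

### 1.3. Notation and definitions

Throughout, $\beta$ has rank $p\le u<r$, columns $\beta_j$, and span $\mathcal B$. We write $Q_{\mathcal S}$ for the orthogonal projection onto $\mathcal S^\perp$. For symmetric $\Sigma$, the envelope is $\mathcal E=\operatorname{span}(\beta,\Sigma\beta,\Sigma^2\beta,\dots)$. Let
$$\mathcal V=\{\Sigma=\Sigma^T:\dim\mathcal E\le u\}.$$
This set is closed under scaling, adding multiples of $I$, and inversion.

The $r\times m$ error matrix of a stratum is $Z=(z_1,\dots,z_m)$. When its columns are independent $N(0,\Sigma)$, its density is $f_\Sigma$ and expectation is $\mathrm E_\Sigma$. Matrices carry the Frobenius inner product and norm. Finally,
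$$N(u,p)=\sum_{i\ge1}(u+1-ip)_+ .$$

## 2. Equations of the Envelope Model

### 2.1. Krylov wedges

For nonnegative integers $k=(k_1,\dots,k_p)$ with sum at most $r$, define the exterior product
$$\kappa_k(\beta,\Sigma)=\bigwedge_{j=1}^p\left(\beta_j\wedge\Sigma\beta_j\wedge\dots\wedge\Sigma^{k_j-1}\beta_j\right).$$
Its coordinates are the maximal minors of the matrix with these columns. Let $\mathcal K$ be the set of $k$ with all $k_j\ge1$ and $\sum k_j=u+1$. For $k\in\mathcal K$, $\kappa_k$ vanishes on $\mathcal V$. For $b\in\mathbb R^{r\times p}$, write $\partial_b\kappa_k$ for the derivative of $\kappa_k(\beta+tb,\Sigma)$ at $t=0$.

**Definition 2.1.** The direction $b$ is *active* at $\Sigma$ if $\dim\mathcal E=u$ and no linear map $T:\mathcal E\to\mathcal E^\perp$ satisfies both $T\Sigma=\Sigma T$ and $T\beta=Q_{\mathcal E}b$.

If such a $T$ exists, $\beta$ can move in direction $b$ within the envelope model while $\Sigma$ stays fixed, so even the homoscedastic model gains nothing in that direction. If $\dim\mathcal E=u$ and the restrictions of $\Sigma$ to $\mathcal E$ and $\mathcal E^\perp$ share no eigenvalue, every $b$ with $Q_{\mathcal E}b\neq0$ is active.

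**Proposition 2.1.** *If $b$ is active at $\Sigma$, then $\partial_b\kappa_k\ne0$ for some $k\in\mathcal K$.*

**Proposition 2.2.** *The least degree of a nonzero polynomial that vanishes on $\mathcal V$ is $N(u,p)$.*

### 2.2. Unbiased estimators of zero

Despite their high degree, the wedges can be estimated without bias from few normal observations.

**Proposition 2.3.** *If $m\ge\sum_j(k_j-1)_+$, then $\mathrm E_\Sigma\,\kappa_k(\beta,ZZ^T)=C_k\,\kappa_k(\beta,\Sigma)$, where $C_k>0$ does not depend on $(\beta,\Sigma)$.*

For $k\in\mathcal K$ the condition reads $m\ge u-p+1$. The next result says that fewer observations admit no such statistic, and that an equivariant vector statistic needs about twice as many.

**Proposition 2.4.** *Let $c>0$, and let $\psi(Z)$ be a function of $ZZ^T$ with $\int|\psi|e^{-\|Z\|^2/(2c)}dZ<\infty$. Suppose that $\mathrm E_\Sigma\psi=0$ for all $\Sigma\in\mathcal V$ with $0<\Sigma\le cI$. Then $\psi=0$ almost everywhere in each of the following cases.*

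1. *$m\le u-p$.*
2. *$p=1$, $m\le\min(2u-2,r-u)$, $\psi$ takes values in $\mathcal B^\perp$, and $\psi(OZ)=O\psi(Z)$ almost everywhere for each orthogonal $O$ that fixes $\beta$.*

## 3. Stratified Envelope Models

### 3.1. Formulation

The strata in (1.1) are independent and identically distributed, and $n\to\infty$ with $m$ and $r$ fixed. The design $\mathbf X=(X_1,\dots,X_m)$ of a stratum is bounded, and $a1_m^T+b\mathbf X=0$ almost surely only if $(a,b)=0$. The covariance matrix is drawn independently of $\mathbf X$ from an unknown distribution $G$, whose support is a compact set of positive definite matrices in $\mathcal V$. Thus $Z$ has density $f_G=\int f_\Sigma\,dG$.

Independence of $\Sigma$ and $\mathbf X$ makes the model smaller and the lower bounds stronger. The estimating equations constructed below are unbiased conditionally on $(\mathbf X,\Sigma)$, so they remain unbiased under arbitrary dependence.

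### 3.2. The information bound

Move the coefficients along $(\alpha+ta,\beta+tb)$. To stay in the model, replace $\Sigma$ by $R_t\Sigma R_t^T$, where $R_t$ is a smooth rotation carrying $\mathcal B$ to $\operatorname{span}(\beta+tb)$. We take $R_0=I$, with derivative
$$K_b=Q_{\mathcal B}b\beta^\dagger-(Q_{\mathcal B}b\beta^\dagger)^T,\qquad \beta^\dagger=(\beta^T\beta)^{-1}\beta^T.$$
Before rotating, replace $G$ by $(1-\lambda t)G+\lambda tG'$, where $\lambda,t\ge0$ and $G'$ is an admissible distribution with $f_{G'}/f_G$ bounded. Since $\|\nabla\log f_G\|\le C\|Z\|$, this path is differentiable in quadratic mean. Its score is $s_0+s_1+\lambda(f_{G'}/f_G-1)$, where
$$s_0(a,b)=-\langle\nabla\log f_G(Z),\,a1_m^T+b\mathbf X\rangle,\qquad s_1(b)=-\langle\nabla\log f_G(Z),\,K_bZ\rangle .$$

Let $\mathcal N$ be the closed linear span in $L_2(f_G)$ of the nuisance scores $f_{G'}/f_G-1$. These scores and $s_1$ are even in $Z$, while $s_0$ is odd. The efficient information is therefore the quadratic form
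$$J(a,b)=J_0(a,b)+\Delta(b),\qquad J_0=\mathrm E\,s_0^2,\quad \Delta(b)=\operatorname{dist}^2\{s_1(b),\mathcal N\}. \tag{3.1}$$
Here $J_0$ is positive definite and is the efficient information without the envelope assumption. We call $\Delta$ the *envelope gain*.

The scores form a convex cone. Hence the limit law of every regular estimator of $(\alpha,\beta)$ is a convolution of $N(0,J^{-1})$ with another law, and $N(0,J^{-1})$ gives the local asymptotic minimax lower bound for all estimators (van der Vaart (1998, Theorems 25.20 and 25.21, Lemma 25.25)).

**Lemma 3.1.** *Let $c$ be the smallest eigenvalue occurring in the support of $G$.*

1. *The residual $\psi$ of $s_1(b)$ after projection onto $\mathcal N$ is a function of $ZZ^T$, and satisfies the integrability and zero-mean hypotheses of Proposition 2.4.*
2. *Let $\psi\neq0$ be a smooth even function that, with its derivatives, grows at most polynomially. Suppose $g(\Sigma)=\mathrm E_\Sigma\psi$ vanishes for all positive definite $\Sigma\in\mathcal V$. Then*
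$$\Delta(b)\ge\frac{D(b)^2}{\mathrm E\psi^2},\qquad D(b)=\int\frac{d}{dt}g(R_t\Sigma R_t^T)\Big|_{t=0}\,dG(\Sigma). \tag{3.2}$$

The gain in (3.2) is attainable. Regard $s_0$ and $D$ as vectors indexed by the coefficients, and put $\Psi=s_0+D\psi/\mathrm E\psi^2$. At a trial value of the coefficients, evaluate $s_0$ at the residuals and $\psi$ at the residuals rotated back to $\mathcal B$, cutting off the second term smoothly away from $\beta$. This estimating function is unbiased throughout the model. At $(\beta,G)$, its variance and its negative expected derivative both equal $J_1=J_0+DD^T/\mathrm E\psi^2$.

One scoring step from least squares, using the matrix $J_1$, is then asymptotically normal throughout the model and has asymptotic variance $J_1^{-1}$ at $(\beta,G)$. Omitting $\psi$ attains $J_0^{-1}$ there without using envelopes.

## 4. Replication Thresholds

### 4.1. When a gain is possible

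**Theorem 4.1.** *In the model of Section 3.1 the following hold.*

1. *If $m\le u-p$, then $\Delta\equiv0$ for every $G$.*
2. *If $m\ge u-p+1$ and $G$ is a point mass at $\Sigma$, then $\Delta(b)>0$ for every $b$ active at $\Sigma$.*
3. *If $m\ge2(u-p+1)$, then $\Delta(b)>0$ whenever $b$ is active with positive probability under $G$.*

Part 1 includes point masses. An analyst who allows the covariance to change between groups of $u-p$ observations thus gives up the whole gain of CLC, even when it does not actually change.

### 4.2. When a gain is guaranteed

Let $p=1$. Call $G$ *nondegenerate* if, with positive probability, $\dim\mathcal E=u$ and $\Sigma$ has more than $u$ distinct eigenvalues. For $u=1$ this excludes only spherical errors, for which equation (6.6) of CLC also shows no gain. Call $G$ *isotropic* if it is invariant under $\Sigma\mapsto O\Sigma O^T$ for all orthogonal $O$ fixing $\beta$.

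**Theorem 4.2.** *Let $p=1$ in the model of Section 3.1.*

1. *If $m\le\min(2u-2,r-u)$, then $\Delta\equiv0$ for every isotropic $G$.*
2. *If $m\ge2u-1$, then $\Delta\not\equiv0$ for every nondegenerate $G$.*

*In particular, when $r\ge3u-2$, there is a gain under every nondegenerate $G$ if and only if $m\ge2u-1$.*

### 4.3. Without the normality assumption

CLC noted in their rejoinder that an envelope is defined by moments alone. Accordingly, enlarge the model so that each stratum may draw its errors from any symmetric density $h$ whose covariance matrix lies in $\mathcal V$. We still evaluate the bound at the normal mixture $f_G$.

Let $\mathcal N^*$ be the closed span of $\mathcal N$ and all bounded scores $\prod_jh(z_j)/f_G-1$ of this kind. They are even, so (3.1) holds with $\Delta^*(b)=\operatorname{dist}^2\{s_1(b),\mathcal N^*\}$ in place of $\Delta(b)$.

**Theorem 4.3.** *If $m<N(u,p)$, then $\Delta^*\equiv0$ for every $G$. If $m\ge N(u,p)$, then $\Delta^*\not\equiv0$ for some point mass $G$. In the latter case, if $p=1$, then $\Delta^*(b)>0$ at every point mass at which $b$ is active.*

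## 5. Interpretations

Replacing $\beta$ by $\delta\beta$ leaves $\mathcal V$, $\mathcal N$ and $J_0$ unchanged, and multiplies $\Delta$ by $\delta^{-2}$. The same is true of $\Delta^*$. At each threshold, therefore, the gain passes from exactly zero to a multiple of $J_0$ that is unbounded as the signal weakens. This is the dependence on $\|\beta\|$ seen in (6.6) of CLC.

For example, take $p=1$, $u=2$ and $r\ge4$, with normal errors. Single observations never yield a gain. Pairs can, but not when the second envelope direction is uniformly oriented. Triples do so under every nondegenerate $G$.

The number $N(u,p)$ also matters under normality, where it controls the size of the gain near sphericity.

**Proposition 5.1.** *Fix $m$ and $L\in\mathcal V$, and let $G$ be the point mass at $I+\tau L$. As $\tau\to0$, $\Delta(b)=O(\tau^{2N(u,p)})$. If $p=1$, $m\ge u$ and $b$ is active at $L$, then $\Delta(b)$ has exact order $\tau^{u(u+1)}$.*

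The corresponding homoscedastic gain has order $\tau^2$. When $u>p$, any fixed stratum size therefore retains a vanishing fraction of it as $\tau\to0$.

## 6. Relationships with Other Theory and Methods

### 6.1. Incidental parameters

Model (1.1) is of the type introduced by Neyman and Scott (1948). Carroll and Cline (1988) studied how replication affects estimated weights in univariate regression. The role of completeness in mixture models is due to Lindsay (1983), among others, and Bonhomme (2012) gave a general construction of moment conditions free of incidental parameters. Section 3 follows this tradition. What is particular here is that the support of the mixing distribution depends on $\beta$.

The proof of Theorem 4.3 uses the idea of Halmos (1946) that an expectation based on $m$ observations is a polynomial of degree $m$ in the distribution. Vandermeulen and Scott (2019) found a threshold of $2k-1$ observations per group for identifying mixtures of $k$ distributions. In our setting $G$ need not be finite. The finite object is the spectral measure of $\beta$ within a stratum.

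### 6.2. Algebraic structure

Wijsman (1958) connected polynomial restrictions on a parameter with incompleteness. His construction differentiates on a sample space of full dimension, whereas our sufficient statistic may have rank far below $r$. The set $\mathcal V$ is a symmetric relative of the Kalman varieties, whose equations were studied by Ottaviani and Sturmfels (2013) and Sam (2012). Proposition 2.3 is analogous to Constantine's (1963) formula for Wishart expectations of zonal polynomials.

## 7. Conclusions

The link between mean and covariance found by CLC remains informative when the envelope varies freely between strata, provided the strata are large enough. The stratum size that first permits a gain is linear in $u$ under normality and, for fixed $p$, quadratic when only symmetry is assumed.

We have determined the size that guarantees a gain only for $p=1$ and $r\ge3u-2$. In other cases Theorem 4.1 locates it within a factor of two, for distributions under which some direction is active with positive probability. Our estimators are tuned to a reference point $(\beta,G)$, and we have not constructed one that attains (3.1) for all $G$ simultaneously.

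## Supplement: Proofs

We use two classical facts. The *first fundamental theorem* (Procesi (1976)) states that the $O(d)$-invariant polynomials in a symmetric matrix $A$ and vectors $v_i\in\mathbb R^d$ are generated by $\operatorname{tr}A^j$ and $v_i^TA^jv_l$, $j\ge0$. Pairing with auxiliary vectors gives the corresponding description of equivariant maps.

Next, let $P_j$ be the $j$th power sum, and put $P_\rho=\prod_iP_{\rho_i}$ for a partition $\rho$. Then
$$\prod_{l,i}(1-\tau_la_i)^{-1/2}=\exp\sum_{j\ge1}\frac{P_j(\tau)P_j(a)}{2j}=\sum_\rho c_\rho P_\rho(\tau)P_\rho(a),\qquad c_\rho>0. \tag{S.1}$$

### A. Propositions 2.1–2.3

**Proof of Proposition 2.1.** Select a basis of $\mathcal E$ greedily from $\beta_1,\dots,\beta_p,\Sigma\beta_1,\dots$. If $\Sigma^i\beta_j$ depends on its predecessors, so does $\Sigma^{i+1}\beta_j$. The basis thus has the form $\{\Sigma^i\beta_j:0\le i<l_j\}$ with all $l_j\ge1$. Let $\omega$ be its wedge, and define $T$ on this basis by $T\Sigma^i\beta_j=Q_{\mathcal E}\Sigma^ib_j$.

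Obtain $k\in\mathcal K$ from $l$ by increasing $l_j$ by one. Subtract from the extra vector its expansion in the basis, and differentiate. This gives
$$\partial_b\kappa_k=\pm\,\omega\wedge\left(Q_{\mathcal E}\Sigma^{l_j}b_j-T\Sigma^{l_j}\beta_j\right). \tag{A.1}$$
If (A.1) vanishes for every $j$, then $T\Sigma=\Sigma T$ on the basis, and $b$ is not active. ∎

**Proof of Proposition 2.2.** If the entries of $k\in\mathcal K$ differ by at most one, $\kappa_k$ has degree $\sum_{i\ge1}\sum_j(k_j-i)_+=N(u,p)$ in $\Sigma$. It is not identically zero. Indeed, orthonormalize the $\beta_j$ in order of increasing $k_j$ *reversed*, that is, starting with the largest $k_j$; this changes $\kappa_k$ by a nonzero factor. Then take $\Sigma$ block diagonal, with the $j$th vector cyclic for a block of size $k_j$.

For the lower bound we use induction on $u$, the case $u<p$ being trivial since $N=0$. Relative to $\mathcal B\oplus\mathcal B^\perp$, write
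$$\Sigma=\begin{pmatrix}A&C^T\\C&D\end{pmatrix}.$$
Then $\Sigma\in\mathcal V$ if and only if $\dim\operatorname{span}(C,DC,D^2C,\dots)\le u-p$. This condition is preserved by separate scalings of the blocks. We may therefore assume that the nonzero vanishing polynomial $f$ is homogeneous in each block. Choose a point at which $f\neq0$ and $C$ has full rank.

Fix $A$ and $D$, and use an eigenbasis of $D$. Then $f$ vanishes whenever $C$ has at most $u-p$ nonzero rows. Each of its monomials involves at least $u-p+1$ rows, so its degree in $C$ is at least $u-p+1$.

Now fix $A$ and $C$. If $u-p\ge p$, then $C$ has rank $p$, and induction shows that the degree in $D$ is at least $N(u-p,p)$. Otherwise that bound is zero. Finally, $N(u,p)=u-p+1+N(u-p,p)$. ∎

**Proof of Proposition 2.3.** Put $W=ZZ^T$ and $d=\sum k_j$. The polynomial
$$\langle w_1\wedge\dots\wedge w_d,\ \mathrm E_\Sigma\kappa_k(\beta,W)\rangle$$
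is orthogonally invariant and alternating in the $w_i$. It has degree $k_j$ in $\beta_j$ and degree $\sum k_j(k_j-1)/2$ in $\Sigma$.

Expand it by the first fundamental theorem and antisymmetrize. Terms containing $w_i^T\Sigma^aw_l$ disappear, so each $w_i$ is paired with a vector $\Sigma^a\beta_j$. This uses up all the factors $\beta_j$. The $k_j$ exponents attached to $\beta_j$ must be distinct. The total degree then forces them to be $0,\dots,k_j-1$, and leaves no room for traces. Hence $\mathrm E_\Sigma\kappa_k=C_k\kappa_k$ for some constant $C_k$.

We show $C_k>0$ by induction on the degree. Let $k'_j=(k_j-1)_+$ and $d'=\sum k'_j$. If $d'=0$, then $C_k=1$. Otherwise take $\Sigma$ with diagonal blocks $\operatorname{diag}(0,1,\dots,k_j-1)$, padded with zeros, and let $\beta_j$ be the indicator vector of block $j$. Then $\kappa_k(\beta,\Sigma)\ne0$ and $\Sigma$ has rank $d'$.

Let $P$ project onto $\operatorname{span}(\Sigma)$. With determinants taken on that space,
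$$\kappa_k(\beta,W)=\pm\det(W)\Big(\bigwedge_{k_j\ge1}\beta_j\Big)\wedge\kappa_{k'}(P\beta,W),$$
and the same identity holds for $\Sigma$. Multiplying the Wishart density with $m\ge d'$ degrees of freedom by $\det W$ gives $m(m-1)\cdots(m-d'+1)\det\Sigma$ times the density with $m+2$ degrees of freedom. Thus $C_k(m)=m(m-1)\cdots(m-d'+1)\,C_{k'}(m+2)>0$. ∎

### B. Proposition 2.4

**Reduction to polynomials.** Let
$$F(\Theta)=\int\psi(Z)e^{-\|Z\|^2/c}\cos\langle\Theta,Z\rangle\,dZ.$$
Since $\psi$ is even, this is a Fourier transform. It is entire and has bounded derivatives on real arguments. It depends only on $\Theta\Theta^T$, and it inherits the equivariance in case 2.

For positive semidefinite $L\in\mathcal V$, the matrix $(2c^{-1}I+t^2L)^{-1}$ lies in $\mathcal V$ and is at most $cI$. Hence
$$\mathrm E_LF(t\Theta)=\int\psi(Z)\,e^{-\|Z\|^2/c-t^2\operatorname{tr}(Z^TLZ)/2}\,dZ=0 .$$
Differentiating at $t=0$ shows that each homogeneous Taylor term of $F$ has mean zero under every such $L$. It suffices to show that these terms vanish. We may thus assume that $F$ is a polynomial.

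**Case 1.** Fix $\Theta_0\in\mathbb R^{r\times m}$, and let the $m\times m$ matrix $\Xi$ have independent $N(0,M)$ columns, $M>0$. The columns of $\Theta_0\Xi$ have covariance $L=\Theta_0M\Theta_0^T$. This lies in $\mathcal V$, because $\mathcal B+\operatorname{span}(\Theta_0)$ is invariant under $L$ and has dimension at most $u$.

So $F(\Theta_0\Xi)$ is a function of $\Xi\Xi^T$ with mean zero for every $M$. It vanishes by completeness of the full Wishart family and continuity. Setting $\Xi=I$ gives $F(\Theta_0)=0$.

**Case 2.** Here $u\ge2$. Take $\beta$ along the first axis, and write the rows of $\Theta$ as $y,\theta_1,\dots,\theta_{r-1}\in\mathbb R^m$. By the first fundamental theorem for $O(r-1)$, the coordinates of $F$ are
$$F_l=\theta_l^T\phi(y,S),\qquad S=\sum_l\theta_l\theta_l^T,$$
for a polynomial map $\phi$ into $\mathbb R^m$. Averaging over $O(m)$, we may assume that $\phi(Uy,USU^T)=U\phi(y,S)$ for all $U\in O(m)$. We show that $\phi=0$.

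*Step 1: a generating function.* Let $y\sim N(0,\sigma^2I_m)$ and $\theta_l=\gamma_ly+(\tau_l/2)^{1/2}\xi_l$, where the $\xi_l$ are independent standard normal vectors, $\gamma_1\neq0$, and $\gamma_l=0$ for $l\ge u$. The first $u$ rows are independent of the others, so the column covariance lies in $\mathcal V$. The conditional mean $\mathrm E(F_1\mid y)$ is a polynomial in $\|y\|^2$ with mean zero for every $\sigma$. It is therefore zero.

Fix $y\ne0$. Define a linear functional $\mathcal F$ on $\mathbb R^m$-valued power series in a symmetric $m\times m$ matrix $A$ by
$$\mathcal F[v\,e^{\operatorname{tr}AS}]=v^T\phi(y,S).$$
It is a differential operator evaluated at $A=0$, and it annihilates all terms of sufficiently high degree. Put
$$\mu_j=y^TA^jy,\qquad x_j=\sum_{l<u}\gamma_l^2\tau_l^{j-1},\qquad H=\exp\Big(\sum_{j\ge1}x_j\mu_j\Big)(I-\tau_1A)^{-1}y .$$
Gaussian integration gives $\mathrm E(\theta_1e^{\operatorname{tr}AS}\mid y)=\gamma_1H\prod_{l}\det(I-\tau_lA)^{-1/2}$. Therefore
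$$\mathcal F\Big[H\prod_{l=1}^{r-1}\det(I-\tau_lA)^{-1/2}\Big]=0. \tag{B.1}$$

*Step 2: removing the determinants.* Call a symmetric polynomial in the eigenvalues of $A$ an *invariant*. The $r-u\ge m$ variables $\tau_l$, $l\ge u$, do not occur in $H$. Keep $m$ of them and set the others to zero.

With $m$ variables on each side, the degree-$d$ part of (S.1) is a positive definite tensor on the symmetric polynomials of degree $d$, because the $P_\rho$ span them. As the retained variables range, it therefore spans all homogeneous invariants of that degree. So in (B.1) we may replace the product over $l\ge u$ by any invariant, and hence by any power series of invariants. Cancelling the remaining determinants gives
$$\mathcal F[qH]=0\quad\text{for every invariant }q. \tag{B.2}$$

*Step 3: truncation.* Let $\mathcal M$ be the span of all products of an invariant, a monomial in the $\mu_j$, and a vector $A^iy$. Suppose that $\mathcal F$ is nonzero on $\mathcal M$. Choose a homogeneous invariant $q$ of largest degree for which $\mathcal F_q=\mathcal F[q\,\cdot]$ is nonzero on $\mathcal M$. Then $\mathcal F_q$ annihilates $q'\mathcal M$ for every invariant $q'$ without constant term. By the Cayley–Hamilton theorem, it also annihilates every product containing $\mu_j$ or $A^jy$ with $j\ge m$.

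It follows that the polynomials
$$f_i(x_1,\dots,x_{m-1})=\mathcal F_q\Big[A^iy\,\exp\sum_{j<m}x_j\mu_j\Big],\qquad 0\le i<m,$$
are not all zero, and that (B.2) becomes
$$\sum_{i<m}\tau_1^i\,f_i(x_1,\dots,x_{m-1})=0. \tag{B.3}$$

*Step 4: counting moments.* Let $v(\tau)=(1,\tau,\dots,\tau^{m-2})$. With $\tau_1$ fixed, the partial derivatives of $(x_1,\dots,x_{m-1})$ with respect to the $\gamma_l^2$ and the other $\tau_l$ are
$$v(\tau_l)\quad(1\le l<u),\qquad \gamma_l^2v'(\tau_l)\quad(2\le l<u).$$
For distinct $\tau_l$ and nonzero $\gamma_l$ these span $\mathbb R^{m-1}$, since a nonzero polynomial of degree at most $m-2\le2u-4$ cannot have $2u-3$ zeros counted with multiplicity. Thus $(\tau_1,x_1,\dots,x_{m-1})$ fills an open set. Then (B.3) forces every $f_i$ to vanish, a contradiction. Hence $\mathcal F=0$ on $\mathcal M$.

Finally, $\mathcal F$ is unchanged when a map $g(A)$ is replaced by $Ug(U^TAU)$, for $U\in O(m)$ fixing $y$. The average of a polynomial $g$ over these $U$ lies in $\mathcal M$, by the first fundamental theorem applied on $y^\perp$. So $\mathcal F=0$, and $\phi(y,\cdot)=0$. ∎

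### C. Lemma 3.1 and Theorem 4.1

**Proof of Lemma 3.1.** The score $s_1$ and the elements of $\mathcal N$ are mean-zero functions of $ZZ^T$, so the residual is one too. Also $f_G\ge C e^{-\|Z\|^2/(2c)}$ for some $C>0$. This gives the integrability condition, and shows that $f_\Sigma/f_G$ is bounded when $0<\Sigma\le cI$. Orthogonality to $f_\Sigma/f_G-1$ proves part 1.

In part 2, $\psi$ is orthogonal to $\mathcal N$, and differentiation under the integral gives $\mathrm E\{\psi s_1(b)\}=D(b)$. Now apply the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.1.** Part 1 follows from Lemma 3.1(1) and Proposition 2.4(1).

For $\Sigma\in\mathcal V$ and $k\in\mathcal K$, orthogonal equivariance and $\kappa_k(\beta,\Sigma)=0$ give
$$\frac{d}{dt}\kappa_k(\beta,R_t\Sigma R_t^T)\Big|_{t=0}=-\partial_{Q_{\mathcal B}b}\kappa_k=-\partial_b\kappa_k. \tag{C.1}$$
For part 2, apply (3.2) to a coordinate of $\kappa_k(\beta,ZZ^T)$, using Propositions 2.1 and 2.3.

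For part 3, form $W_1$ and $W_2$ as sums of $z_jz_j^T$ over two disjoint sets of $u-p+1$ columns. Take
$$\psi=\sum_{k\in\mathcal K}C_k^{-2}\langle\kappa_k(\beta,W_1),\,\partial_b\kappa_k(\beta,W_2)\rangle .$$
Its mean is $\sum_k\langle\kappa_k,\partial_b\kappa_k\rangle$, which vanishes on $\mathcal V$. By (C.1) and Proposition 2.1, $D(b)=-\int\sum_k\|\partial_b\kappa_k\|^2dG<0$. ∎

### D. Theorem 4.2

**Part 1.** Write $s_1(b)=b^Ts(Z)$ with $s(Z)\in\mathcal B^\perp$. If $G$ is isotropic, then $s$ is equivariant under the orthogonal maps fixing $\beta$, and $\mathcal N$ is invariant under them. The residual of $s$ is therefore equivariant. It vanishes by Lemma 3.1(1) and Proposition 2.4(2).

**Part 2.** We use only $2u-1$ columns. Let $e=\beta/\|\beta\|$, and let $\nu$ be the spectral measure of $e$ under $\Sigma$. It is a probability measure with $\dim\mathcal E$ atoms. On the event $\mathcal U=\{\dim\mathcal E=u\}$, let $\pi$ be the monic polynomial whose roots are these atoms.

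Fix distinct positive $t_1,\dots,t_{2u-1}$, and set
$$M_l=\Sigma(I+t_l\Sigma)^{-1},\quad d_l=\det(I+t_l\Sigma)^{-1/2},\quad a_l=e^TM_le,\quad v_l=M_le-a_le.$$
A nontrivial combination of the constant function and $j$ of the functions $\lambda/(1+t_l\lambda)$ has at most $j$ positive zeros, as one sees by clearing denominators. This has two consequences:

- The vector $a=(a_1,\dots,a_{2u-1})$ determines $\nu$, since a difference of two candidates has at most $2u$ atoms.
- On $\mathcal U$, any $u-1$ of the $v_l$ form a basis of $\mathcal E\cap e^\perp$.

*Step 1: an estimating function.* The resolvent identity gives
$$v_k^Tv_l=\frac{a_l-a_k}{t_k-t_l}-a_ka_l,\qquad k\ne l.$$
Let $f_1,\dots,f_u$ be the signed maximal minors of the $(u-1)\times u$ matrix $(v_k^Tv_l)_{k>u,\,l\le u}$, with $f_1=1$ if $u=1$. They are polynomials in $a$. They are all zero off $\mathcal U$, and not all zero on $\mathcal U$. On $\mathcal V$ the vectors $v_1,\dots,v_u$ are dependent, so $\sum_{l\le u}f_lv_l=0$. Hence, for any polynomial $\varphi$,
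$$g(\Sigma,e)=\varphi(a)\Big(\prod_{l=1}^{2u-1}d_l\Big)\sum_{l\le u}f_l(a)v_l$$
vanishes on the positive definite part of $\mathcal V$.

For $z\sim N(0,\Sigma)$,
$$\mathrm E\,e^{-t_l\|z\|^2/2}(e^Tz)^{2j}=(2j-1)!!\,d_la_l^j,\qquad \mathrm E\,e^{-t_l\|z\|^2/2}(e^Tz)^{2j+1}Q_{\mathcal B}z=(2j+1)!!\,d_la_l^jv_l .$$
Using column $l$ for the factors indexed by $l$, we obtain an unbiased estimator of $g$ to which Lemma 3.1(2) applies.

*Step 2: its derivative.* Rotating $\Sigma$ is equivalent to rotating $e$ the opposite way. Move $e$ in a direction $h\perp e$. If $h\in\mathcal E$, then $g$ stays zero. If $h\perp\mathcal E$, the derivatives of $a_l$ and $v_l$ are $0$ and $(M_l-a_lI)h$. Define
$$q(\lambda)=\sum_{l\le u}f_l(a)\Big(\frac{\lambda}{1+t_l\lambda}-a_l\Big).$$
Since $q(\Sigma)e=0$, the matrix $q(\Sigma)$ vanishes on $\mathcal E$. In both cases, then, the derivative of $g$ is $\varphi(a)(\prod_l d_l)\,q(\Sigma)h$.

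Off $\mathcal U$ we have $q=0$. On $\mathcal U$, $q$ is nonzero and vanishes at the $u$ atoms of $\nu$, so
$$q(\lambda)=C(\nu,t)\,\pi(\lambda)\prod_{l\le u}(1+t_l\lambda)^{-1},\qquad C(\nu,t)\ne0 .$$

*Step 3: positivity.* Suppose $\Delta\equiv0$. Apply (3.2) to the coordinate $h^Tg$ in direction $h$, and sum over an orthonormal basis of $e^\perp$. This gives $\int\varphi(a)(\prod_l d_l)\operatorname{tr}q(\Sigma)\,dG=0$ for every polynomial $\varphi$. Since $a$ is bounded and determines $\nu$, the conditional mean of $(\prod_l d_l)\operatorname{tr}q(\Sigma)$ given $\nu$ is zero. Dividing by $C(\nu,t)$, we find that for every bounded measurable $\chi$,
$$\int_{\mathcal U}\chi(\nu)\sum_{i=1}^r\pi(\lambda_i)\prod_{l=1}^{2u-1}d_l\prod_{l\le u}(1+t_l\lambda_i)^{-1}\,dG=0, \tag{D.1}$$
where $\lambda_1,\dots,\lambda_r$ are the eigenvalues of $\Sigma$.

By continuity, (D.1) holds for all $t_l\ge0$. Set $t_l=0$ for $l>u$. The products then equal the left side of (S.1), for the $u$ variables $-t_l$ and the list $(\lambda_1,\dots,\lambda_r,\lambda_i,\lambda_i)$. In $u$ variables, the $P_\rho$ of degree at most $u$ are linearly independent. Extracting the constant term and the coefficients of $P_1,\dots,P_u$ gives
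$$\int_{\mathcal U}\chi(\nu)\sum_i\pi(\lambda_i)\,(\operatorname{tr}\Sigma^j+2\lambda_i^j)\,dG=0,\qquad j=0,\dots,u.$$
Take $\chi$ to be the coefficient of $\lambda^j$ in $\pi$, and sum over $j$:
$$\int_{\mathcal U}\left[\{\operatorname{tr}\pi(\Sigma)\}^2+2\operatorname{tr}\{\pi(\Sigma)^2\}\right]dG=0.$$
Thus $\pi(\Sigma)=0$ almost surely on $\mathcal U$. There $\Sigma$ has only $u$ distinct eigenvalues, contradicting nondegeneracy.

For the last assertion of the theorem, note that averaging a nondegenerate $G$ over the orthogonal maps fixing $\beta$ gives a nondegenerate isotropic one. ∎

### E. Theorem 4.3 and Proposition 5.1

**Proof of Theorem 4.3.** Let $m<N(u,p)$, and let $\psi$ be the residual of $s_1(b)$ from $\mathcal N^*$. Let $\mathcal H$ be the class of bounded, compactly supported, symmetric densities on $\mathbb R^r$. Then $\int\psi\prod_jh(z_j)\,dZ=0$ for every $h\in\mathcal H$ with covariance in $\mathcal V$.

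Take any $h_0\in\mathcal H$, with covariance $\Sigma_0$, and choose $\sigma$ with $2\sigma^2I>\Sigma_0$. Choose $h_1,\dots,h_M\in\mathcal H$ whose covariances affinely span the symmetric matrices and average to $2\sigma^2I-\Sigma_0$. Some mixture of $h_0,\dots,h_M$ with positive weights then has covariance $\sigma^2I$.

The mean of $\psi$ under $m$ independent draws from a mixture is a polynomial of degree at most $m$ in the weights. Use affine coordinates $(\Sigma,w)$ for the weights, where $\Sigma$ is the covariance and the chosen mixture is $(\sigma^2I,0)$. For each small $w$ the polynomial vanishes on $\mathcal V$ near $\sigma^2I$. Since $\mathcal V$ is a union of lines through $\sigma^2I$, it vanishes on all of $\mathcal V$. By Proposition 2.2 it is identically zero. In particular $\int\psi\prod_jh_0(z_j)\,dZ=0$.

For $G$-almost every $\Sigma$ we have $\psi\in L_2(f_\Sigma)$. Put $\ell(z)=z^T\Sigma^{-1}K_bz$. Take $h_0$ proportional to the $N(0,\Sigma)$ density times $\{1+t\ell(z)\}1_{\|z\|\le B}$, with $t$ small. Extracting the coefficient of $t$ and letting $B\to\infty$ gives $\mathrm E_\Sigma\{\psi\sum_j\ell(z_j)\}=0$. Integration over $G$ yields $\Delta^*(b)=\mathrm E\{\psi s_1(b)\}=0$.

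Now let $m\ge N=N(u,p)$, and take $k\in\mathcal K$ with entries differing by at most one. Evaluate the polarization of $\kappa_k(\beta,\cdot)$ at $z_1z_1^T,\dots,z_Nz_N^T$. This statistic has mean $\kappa_k(\beta,\Sigma)$ under every mean-zero law with covariance $\Sigma$, so it is orthogonal to $\mathcal N^*$. By (C.1), $\Delta^*(b)>0$ at any point mass for which $\partial_b\kappa_k\ne0$.

For $p=1$, Proposition 2.1 shows that this holds for every active $b$. For general $p$, orthonormalize the columns of $\beta$ as in the proof of Proposition 2.2, and reduce a largest $k_j$ by one to obtain $l$. Take $\Sigma>0$ block diagonal with distinct eigenvalues, with $\beta_i$ cyclic for a block of size $l_i$. Let $b_j$ be an eigenvector outside these blocks, and let the other columns of $b$ be zero. The last factor in (A.1) is then a nonzero multiple of $b_j$. ∎

**Proof of Proposition 5.1.** Write $\Sigma_\tau=I+\tau L$ and $N=N(u,p)$. If $\Delta(b)>0$, let $\psi$ be the residual of $s_1(b)$, scaled to unit norm. The function $g(\Sigma)=\mathrm E_\Sigma\psi$ is analytic on $0<\Sigma<2\Sigma_\tau$. By Cauchy–Schwarz, its derivatives of order $N$ are bounded near $I$, uniformly for small $\tau$.

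By Lemma 3.1(1) and analytic continuation along rays, $g$ vanishes on $\mathcal V$ near $I$. Each homogeneous Taylor term at $I$ therefore vanishes on $\mathcal V$. By Proposition 2.2, those of degree below $N$ are zero. Hence $\nabla g(\Sigma_\tau)=O(\tau^{N-1})$, and
$$\Delta(b)^{1/2}=\langle\nabla g(\Sigma_\tau),\ \tau(K_bL-LK_b)\rangle=O(\tau^N).$$

For $p=1$ we have $\partial_b\kappa_{u+1}(\beta,\Sigma_\tau)=\tau^N\partial_b\kappa_{u+1}(\beta,L)$, while $\kappa_{u+1}(\beta,ZZ^T)$ has bounded second moments. The matching lower bound follows from (3.2), (C.1), and Propositions 2.1 and 2.3. ∎
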